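# THE VERTICAL LINEAR COMPLEMENTARITY PROBLEM WITH THREE BLOCKS AND A P-FUNCTION IS UEOPL-COMPLETE

Claude

*Autonomous unpublished manuscript*

**Abstract:** *Let $f$ be the componentwise minimum of three affine maps on $\mathbb R^n$. We study the vertical linear complementarity problems $f(x)=q$, with $f$ injective, and $x\wedge(f(x)+q)=0$, with $f$ a P-function. In each case the solution is unique and Lipschitz continuous in $q$. We prove that computing it is complete for the promise version of the class UEOPL, and complete for UEOPL itself when two points refuting the hypothesis are also accepted as an answer. The hypotheses concern one vector $q$ common to the three blocks; the complexity of the P-matrix LCP is not settled. We also show that horizontal problems with an everywhere defined Lipschitzian solution map, square or not, can be solved in the class CLS.*

## 1 Introduction

Extending a theorem of Murthy, Parthasarathy, and Sabatini [13], Sznajder and Gowda [15] proved that a square horizontal, vertical, or mixed linear complementarity problem has an everywhere defined Lipschitzian solution map exactly when it is always uniquely solvable. In that result the whole right-hand side varies. They asked what happens when it varies only in a subspace, and what happens when the horizontal problem is not square. We take up the computational side of these questions: how hard is it to solve a problem whose solution map is known to be Lipschitzian?

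For the standard LCP this is the P-matrix problem. Fearnley, Gordon, Mehta, and Savani [9] placed it in the class UEOPL and conjectured that it is complete. The complete problem that they did find is specified by Boolean circuits, and it is described in [4] as the only natural one known. Related hardness results concern Tarski fixed points of functions given by circuits [2], and bimatrix games in which uniqueness is promised for the given payoffs [11].

We obtain complete problems whose data are three matrices and three vectors. Put
$$f(x)=(M_1x+c_1)\wedge(M_2x+c_2)\wedge(M_3x+c_3),$$
and consider the vertical problem $x\wedge f(x)=0$ of Cottle and Dantzig [5]. If every row representative of $(M_1,M_2,M_3)$ is a P-matrix, this problem is polynomially equivalent to the P-matrix LCP [4]. We show that it is UEOPL-complete when $f$ is a P-function. In that case every row representative that is the Jacobian of $f$ on some open set is a P-matrix. The same completeness holds for the equation $f(x)=q$ with $f$ injective. This is a vertical problem with a single-valued Lipschitzian solution map on an affine subspace of right-hand sides.

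The construction is in Section 3. Section 4 derives these two results and gives an upper bound for nonsquare horizontal problems.

## 2 Preliminaries

The symbols $\wedge$ and $\vee$ denote componentwise minimum and maximum, a scalar being compared with each component of a vector. We write $x^+=x\vee0$ and $x^-=(-x)\vee0$, and $\mathbf 1$ is the vector of ones. The norm is the maximum norm, and the empty vector has norm zero. Signs are taken componentwise, with $\operatorname{sgn}0=1$. When two points are being compared, $\Delta$ denotes the difference between the values of a quantity at those points.

A map is a *$k$-block map* if it has the form $\bigwedge_{j=1}^k(M_jx+c_j)$ with square matrices $M_j$. A *row representative* is a matrix whose $i$th row is, for each $i$, the $i$th row of some $M_j$. A map $f$ is a *P-function* if for any two distinct points there is an $i$ with $\Delta x_i\,\Delta f_i>0$. A P-matrix defines a P-function, and its LCP has exactly one solution for each right-hand side [6, Section 3.3].

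**Theorem 1** ([15, Theorem 2], [14, Theorem 2.3.1]) *Let $f:\mathbb R^n\to\mathbb R^n$ be piecewise affine.*

*(a) $f$ is onto and the multifunction $f^{-1}$ is Lipschitzian if and only if the matrices of $f$ have determinants of one nonzero sign.*

*(b) If $f$ is injective, then it is a homeomorphism, and hence $f^{-1}$ is Lipschitz continuous.*

All input data are rational. A *constant* is a positive integer computable from the input in polynomial time; it may be exponentially large. Whenever we take a constant "large enough", the required size follows from the usual bounds on determinants. We often use the following fact: if $|r|\le C\|s\|$, then $r=c^Ts$ for a vector $c$ with entries of modulus at most $C$.

An instance of *Unique End of Potential Line* [9] consists of Boolean circuits $S,P:\{0,1\}^m\to\{0,1\}^m$ and $V:\{0,1\}^m\to\{0,\dots,T\}$, where $T=2^h-1$, $P(0)=0\ne S(0)$, and $V(0)=0$. An answer is one of the following:

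- (U) a string $u$ with $P(S(u))\ne u$;
- (V1) a string $u\ne S(u)$ with $P(S(u))=u$ and $V(S(u))\le V(u)$;
- (V2) a string $u\ne0$ with $S(P(u))\ne u$;
- (V3) distinct strings $u\ne S(u)$ and $v\ne S(v)$ with $V(u)=V(v)$ or $V(u)<V(v)<V(S(u))$.

The last three are called *violations*. UEOPL is the class of search problems reducible to this one in polynomial time. In the promise version, the instance has no violation. A reduction is *promise-preserving* if it sends instances without violations to instances without violations.

Call $u$ *terminal* if it satisfies (U) or (V1). A *node* is a pair $(t,u)$ such that $V(u)\le t\le T$ and either $u$ is terminal or $t<V(S(u))$. We call $t$ its time and $u$ its label. A *collision* is a pair of distinct nodes with the same time. Let $\sigma(t,u)=u$ if $(t+1,u)$ is a node, and $\sigma(t,u)=S(u)$ otherwise.

**Lemma 1** *(a) The pair $(0,0)$ is a node. If $(t,u)$ is a node and $t<T$, then $(t+1,\sigma(t,u))$ is a node.*

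*(b) A node of time $T$, or a collision, yields an answer.*

*(c) If there is no violation, then there is no collision.*

**Proof.** (a) If $0$ is not terminal, then $V(S(0))>0$. Next, suppose that $(t,u)$ is a node, $t<T$, and $(t+1,u)$ is not a node. Then $u$ is not terminal, and $v=S(u)$ satisfies $V(v)=t+1$ and $P(v)=u\ne v$. If $v$ is not terminal, then $P(S(v))=v$. This forces $S(v)\ne v$, and so $V(S(v))>V(v)$.

(b) A node of time $T$ has a terminal label. Two colliding nodes with nonterminal labels satisfy (V3).

(c) Let $u\ne0$ label a node. Then $S(P(u))=u$. Also $P(u)\ne u$, because a string fixed by both $S$ and $P$ labels no node. Thus $P(u)$ is nonterminal, has smaller potential, and labels a node. It follows that every label occurs in the sequence $0,S(0),S(S(0)),\dots$, stopped at its first terminal string. Along this sequence $V$ increases strictly, so different labels occupy disjoint sets of times. ∎

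From now on labels are written as vectors in $\{-1,1\}^m$, and $v_0$ is the initial label.

## 3 The main result

**Theorem 2** *From an instance of Unique End of Potential Line one can compute, in polynomial time, a 3-block map $f:\mathbb R^n\to\mathbb R^n$ and a constant $C$ with the following properties. Each $z\in\mathbb R^n$ determines a list $\mathcal L(z)$ of nodes, computable in polynomial time when $z$ is rational, such that:*

*(a) If $f(z)=0$, then $\mathcal L(z)$ contains a collision or a node of time $T$.*

*(b) If $\mathcal L(z)\cup\mathcal L(z')$ contains no collision, then*
$$f(z)-f(z')=J(z-z')$$
*for a matrix $J$ whose entries have modulus at most $C$ and whose principal minors are all at least $1/4$.*

*In particular, $f$ is a P-function when the instance has no violation.*

The proof has three stages. We first encode the line in a piecewise affine circuit, using the idea of recursive halving from [9]. We then replace each gate by an equation. A nonzero right-hand side in such an equation acts as an error in the gate, and we add terms that preserve injectivity for errors of every size. Finally, a linear change of variables turns positivity of the leading principal minors into positivity of all principal minors.

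### 3.1 A circuit

Identify true and false with $1$ and $-1$. A Boolean circuit made of AND, OR, and NOT gates can be evaluated at real inputs by using $\wedge$, $\vee$, and change of sign. If all inputs have modulus at least $r>0$, then so do the outputs, and their signs are the Boolean values at the signs of the inputs.

For $b\in\{-1,1\}^h$ put
$$t(b)=\sum_{b_i=1}2^{i-1},\qquad t_j(b)=2^{j-1}+\sum_{i>j,\ b_i=1}2^{i-1}.$$
Let $Q_j(v,b_{j+1},\dots,b_h)$ be a Boolean circuit that tests whether $(t_j(b),v)$ is a node. Let $N(b,v^1,\dots,v^h)$ be a Boolean circuit that returns $\sigma(t(b),v^i)$, where $i$ is the least index with $b_i=1$. If there is no such index, it returns $\sigma(0,v_0)$.

The variable is $x=(x^1,\dots,x^h)$, with *registers* $x^j\in\mathbb R^m$. Superscripts such as $>j$ select groups of registers. Put $K=8h$ and $R=3K$. For $j=h,\dots,1$, define
$$\rho_j=\big(\min_l|x^j_l|-K\big)\wedge Q_j(x^j,\rho_{j+1},\dots,\rho_h).$$
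Next define
$$\nu=N(\rho,\ \rho_1\wedge x^1,\dots,\rho_h\wedge x^h),\qquad \pi_j=\rho_j+4j-2,$$
$$\beta^j=(\pi_j\wedge x^j)\vee((-\pi_j)\wedge\nu)\vee(x^j\wedge\nu).$$
Finally, for $j=1,\dots,h$, define
$$g_j=K\wedge\min_{i>j}|\rho_i|\wedge\min_{i<j}\big(K-\|y^i\|\big),\qquad \theta_j=1\wedge(g_j-4j),$$
$$p^j=0\vee(\theta_j\wedge2\beta^j),\qquad y^j=x^j-R(2p^j-\mathbf 1).$$
Empty minima are omitted. Note that $p^j\in[0,1]^m$ and that
$$g_{j-1}\ge g_j\wedge|\rho_j|.\tag{1}$$
Write $t_j=t_j(\operatorname{sgn}\rho)$. The list $\mathcal L(x)$ consists of those pairs $(t_j,\operatorname{sgn}x^j)$ and $(t_j,\operatorname{sgn}\nu)$, $1\le j\le h$, that are nodes.

Informally, register $j$ should hold the node of time $t_j$, and $\rho_j$ reports whether it does. Until it does, the lower registers find the preceding node and $\nu$ supplies the required label. Afterwards the lower registers are reused for later times.

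**Lemma 2** *Suppose that $\mathcal L(x)$ contains no collision.*

*(i) If $g_j\ge4j-1$, there is a node $(t_j,v)\in\mathcal L(x)$ with $v_l\beta^j_l\ge1$ for all $l$.*

*(ii) If $g_j\ge4j+1$ and $\|y^j\|\le K$, then $\rho_j\ge g_j$.*

*(iii) If $y=0$, then $\mathcal L(x)$ contains a node of time $T$.*

**Proof.** We begin with two observations, valid for $0<r\le K/2$.

(A) *If $|\rho_i|\ge r$ for all $i>j$ and $\rho_j>-r$, then $\min_l|x_l^j|\ge r$ and $(t_j,\operatorname{sgn}x^j)$ is a node.*

Indeed, $\min_l|x^j_l|>K-r\ge r$. Hence the value of $Q_j$ has modulus at least $r$. It exceeds $-r$, so it is positive.

(B) *If $|\rho_i|\ge r$ for all $i$ and $t=t(\operatorname{sgn}\rho)<T$, then $\min_l|\nu_l|\ge r$ and $(t+1,\operatorname{sgn}\nu)$ is a node.*

If $\rho_i<0$, the entries of $\rho_i\wedge x^i$ are at most $-r$. If $\rho_i>0$, then by (A) they have modulus at least $r$, and their signs label a node of time $t_i$. For the least $i$ with $\rho_i>0$, if there is one, we have $t_i=t$. Now Lemma 1(a) gives (B).

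Next, (i) implies (ii) for the same $j$. Under the hypotheses of (ii), we have $\theta_j=1$ and $2p^j-\mathbf 1=v$, so $x^j=y^j+Rv$. Thus $\operatorname{sgn}x^j=v$ and $\min_l|x^j_l|\ge2K$. All inputs of $Q_j$ have modulus at least $g_j$, and its Boolean value is true. Therefore $\rho_j\ge g_j$.

We prove (i) by induction on $j$. Let $g_j\ge r:=4j-1$. If $\rho_j>-r$, then (A) shows that
$$(t_j,\operatorname{sgn}x^j)\text{ is a node and }\min_l|x^j_l|\ge1.\tag{2}$$
Suppose that $\rho_j\le-(r-2)$. We have $\|y^i\|\le K$ and $r-2\ge4i+1$ for $i<j$. Applying (1) and (ii) successively for $i=j-1,\dots,1$ gives $\rho_i\ge g_i\ge r-2$. Hence $t(\operatorname{sgn}\rho)=t_j-1$, and (B), applied with $r-2$, shows that
$$(t_j,\operatorname{sgn}\nu)\text{ is a node and }\min_l|\nu_l|\ge1.\tag{3}$$
There are three cases.

- If $\rho_j\ge-r+2$, then $\pi_j\ge1$ and (2) holds. Take $v=\operatorname{sgn}x^j$.
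- If $\rho_j\le-r$, then $\pi_j\le-1$ and (3) holds. Take $v=\operatorname{sgn}\nu$.
- Otherwise both (2) and (3) hold. Their nodes agree, since there is no collision. Take $v$ to be the common label.

In each case, if $v_l=1$ then one of the three terms defining $\beta_l^j$ is at least $1$. If $v_l=-1$, then all three are at most $-1$. This proves (i).

If $y=0$, then $g_h=K\ge4h+1$. By (1) and (ii), every $\rho_j$ is at least $K$. Thus $t_1=T$, and (A) gives (iii). ∎

### 3.2 Gates with errors

Using $a\wedge b=-((-a)\vee(-b))$ and $|a|=a\vee(-a)$, write the formulas of Section 3.1, operation by operation, as gates
$$w_a=A_a\vee B_a\qquad(a=1,\dots,G).$$
Here $A_a$ and $B_a$ are affine functions of $x,w_1,\dots,w_{a-1}$. Each quantity named in those formulas becomes an affine function of $(w,x)$. Put
$$E_a(w,x)=w_a-(A_a\vee B_a).$$
For each $x$ and each $e\in\mathbb R^G$, exactly one $w$ satisfies $E(w,x)=e$. A tilde marks the value of a quantity at this $(w,x)$. Symbols without a tilde refer to $e=0$.

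There is a constant $\Gamma$ that is a Lipschitz constant in $(x,e)$ for all these quantities. If $\|e\|\le1/(8\Gamma)$, each therefore differs from its exact value by at most $1/8$.

**Lemma 3** *Fix $e$ with $\|e\|\le1/(8\Gamma)$. Compare two points $x,x'$ such that $\mathcal L(x)\cup\mathcal L(x')$ contains no collision. Then*
$$\|\Delta\tilde p^j\|\le3\max\big(\|\Delta\tilde y^{<j}\|,\ \|\Delta x^{>j}\|\big).$$
*Moreover, $\Delta\tilde p^j=0$ if, for some $i<j$, we have $\|\tilde y^i\|\ge K$ at both points.*

**Proof.** For two entries $e',e''$ of $e$,
$$\tilde p^j_l=\big((\tilde\theta_j\wedge2\tilde\beta^j_l)-e'\big)^++e''.$$
This equals $e''$ whenever $\tilde\theta_j\le-1/8$. If $\|\tilde y^i\|\ge K$ for some $i<j$, then $g_j\le1/8$ and $\tilde\theta_j<-3$. This proves the last assertion.

Let $\delta$ be the maximum in the statement. Since $|\Delta\tilde p_l^j|\le5/4$, we may assume that $\delta<1/2$. The quantity $\tilde\theta_j$ is obtained from $x^{>j}$ and $\tilde y^{<j}$ by maxima, changes of sign, and additions of fixed numbers. Hence $|\Delta\tilde\theta_j|\le\delta$. Similarly, $|\Delta\rho_i|\le\delta$ for $i>j$.

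If $\tilde\theta_j\le-1/8$ at both points, then $\Delta\tilde p^j=0$. Otherwise $\tilde\theta_j>-5/8$ at both points, so $g_j\ge4j-1$ at both. Each $\rho_i$ with $i>j$ then has modulus at least $3$, and therefore has the same sign at the two points. Thus $t_j$ is the same at both. As there is no collision, Lemma 2(i) gives the same label $v$ at both.

If $v_l=-1$, then $2\tilde\beta_l^j\le-7/4$, and $\tilde p_l^j=e''$ at both points. If $v_l=1$, then $2\tilde\beta^j_l\ge7/4>\tilde\theta_j$, and $\tilde p^j_l=(\tilde\theta_j-e')^++e''$ at both. In either case $|\Delta\tilde p_l^j|\le\delta$. ∎

Large errors destroy the meaning of the circuit. To deal with them, we add steep increasing terms to the registers. These are switched on one register at a time, from the highest down, while the errors are still small.

Put $X=5R$, $\Lambda=16hX\Gamma$, and $\gamma_j=(2(h-j)+1)X$. For $\xi\in\mathbb R$, let
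$$\chi_j(\xi,e)=\big(0\wedge(\xi+X)\big)+\sum_{a=1}^G\Big[(\xi+\Lambda e_a-\gamma_j)^++(\xi-\Lambda e_a-\gamma_j)^+\Big].$$
For a constant $H$ to be chosen, define
$$Y^j_l(w,x)=\tilde y^j_l+H\chi_j\big(x^j_l,E(w,x)\big),\qquad \Phi(w,x)=\big(E(w,x),Y(w,x)\big).$$
Here $\tilde y^j_l$ is read as an affine function of $(w,x)$. Variables and components are ordered with the gates first, followed by registers $1,\dots,h$.

**Lemma 4** *The constant $H$ can be chosen so that the following hold.*

*(a) If $\Phi(w,x)=0$, then $y=0$ at $x$.*

*(b) If $\mathcal L(x)\cup\mathcal L(x')$ contains no collision, then for any $w,w'$ we have $\Delta\Phi=J\,\Delta(w,x)$, where the entries of $J$ are bounded by a constant and its leading principal minors are at least $1/2$.*

**Proof.** (a) Here $e=0$. The function $\chi_j(\cdot,0)$ is nondecreasing and vanishes on $[-X,X]$. The equation
$$x_l^j+H\chi_j(x^j_l,0)=R(2p^j_l-1)$$
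therefore gives $|x_l^j|\le R$. Thus the added term vanishes, and $y=0$.

(b) First suppose that $E$ has the same value $e$ at both points. The function $\chi_j(\cdot,e)$ has slopes between $0$ and $2G+1$. Its slope is at least $1$ to the left of $-X$ and to the right of $\gamma_j-\Lambda\|e\|$.

Let $s$ be the largest index with $\Lambda\|e\|<\gamma_s+X$, and put $s=0$ if there is none. Then:

- For $j>s$, the slope of $\chi_j(\cdot,e)$ is everywhere at least $1$.
- For $j<s$, the function $\chi_j(\cdot,e)$ vanishes on $[-X,X]$, because $\gamma_j\ge\gamma_s+2X$.
- If $s\ge1$, then $\Lambda\|e\|<2hX$, so Lemma 3 applies.

We can therefore write
$$\Delta Y^j_l=d^j_l\,\Delta x^j_l-2R\,\Delta\tilde p^j_l,\tag{4}$$
where $1\le d^j_l\le1+H(2G+1)$, and $d^j_l\ge H$ for $j>s$.

We claim that
$$\|\Delta\tilde p^j\|\le3\max\big(\|\Delta Y^{<j}\|,\ \|\Delta x^{>j}\|\big)\qquad(j\le s).\tag{5}$$
This follows from Lemma 3 if $|\Delta\tilde y^i_l|\le|\Delta Y^i_l|$ for all $i<j$ and all $l$. Suppose that this inequality fails for some $(i,l)$. The corresponding difference $\Delta\chi_i$ is then nonzero, with sign opposite to that of $\Delta\tilde y_l^i$. It has the sign of $\Delta x_l^i$, and so
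$$|\Delta x_l^i|\le|\Delta x_l^i-\Delta\tilde y_l^i|=2R|\Delta\tilde p_l^i|\le5R/2.$$
Since $i<s$ and $\Delta\chi_i\ne0$, we have $|x_l^i|>5R$ at one of the points. Hence $|x^i_l|>5R/2$ at both. As $|\tilde y_l^i-x_l^i|\le5R/4$, we get $|\tilde y_l^i|>K$ at both. Lemma 3 now gives $\Delta\tilde p^j=0$, which proves (5).

In (4), use (5) for $j\le s$ and the bound $\|\Delta\tilde p^j\|\le\Gamma\|\Delta x\|$ for $j>s$. The result is
$$\Delta Y=L\,\Delta Y+D(I+U+Z)\,\Delta x.$$
Here $D=\operatorname{diag}(d_l^j)$. The matrices $L$ and $U$ are strictly lower and strictly upper triangular, with entries of modulus at most $6R$. The entries of $Z$ have modulus at most $2R\Gamma/H$.

The leading principal minors of $I+U$ equal $1$, and the bound on $U$ does not involve $H$. For a large enough constant $H$, those of $I+U+Z$ are therefore at least $1/2$. The same is true of
$$J_1=(I-L)^{-1}D(I+U+Z).$$
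We have $\Delta Y=J_1\Delta x$, and the entries of $J_1$ are bounded by a constant.

For two general points, first change $x$ with $e$ fixed, and then change $e$ with $x$ fixed. Since $Y$ is Lipschitz in $e$, this gives $\Delta Y=J_1\Delta x+B_1\Delta E$. The form of the gates gives $\Delta E=L_0\Delta w+B_0\Delta x$, with $L_0$ unit lower triangular. All these matrices have entries bounded by a constant. We may thus take
$$J=\begin{pmatrix}I&0\\B_1&I\end{pmatrix}\begin{pmatrix}L_0&B_0\\0&J_1\end{pmatrix}.$$
Each leading principal minor of $J$ is $1$ or a leading principal minor of $J_1$. ∎

### 3.3 Three blocks and all principal minors

The last stage uses widely separated scale factors, as in the theorem of Fisher and Fuller [10]. A general linear combination of the equations would destroy the 3-block form, so we need a special matrix.

**Lemma 5** *Let $d\ge2$ and $n=d^2$. One can compute, in time polynomial in $d$, a nonnegative integer $n\times n$ matrix $W_0$ such that:*

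*(i) each row has exactly one nonzero entry in the last $d$ columns;*

*(ii) for every $r$, all $r\times r$ minors in the first $r$ columns are nonzero.*

**Proof.** Divide the row indices into $d$ groups of size $d$. For $c\le n-d$, let the $(i,c)$ entry be $i^{c-1}$. Let the $(i,n-d+g)$ entry be $\omega^i$ if $i$ is in group $g$, and zero otherwise, where $\omega=1+d^dn^{n^2}$. This gives (i).

For $r\le n-d$, the minors in (ii) are Vandermonde determinants. Let $r=n-d+j$ with $j\ge1$. A set of $r$ rows omits fewer than $d$ rows, so it meets every group. Expand its minor along the last $j$ of the $r$ columns. A nonzero term selects one row $i_g$ from each group $g\le j$. It equals $\pm\omega^{i_1+\dots+i_j}$ times a nonzero integer Vandermonde determinant.

The highest power of $\omega$ occurs in exactly one term. The moduli of all the coefficients sum to less than $\omega$. Hence the minor is nonzero. ∎

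**Proof of Theorem 2.** Observe that
$$(\xi+\Lambda E_a-\gamma)^+=\max(\xi+\Lambda w_a-\gamma,\ \Lambda A_a,\ \Lambda B_a)-\Lambda\max(A_a,B_a),$$
$$(\xi-\Lambda E_a-\gamma)^+=\max\big(0,\ \xi-\gamma+\Lambda(A_a-w_a),\ \xi-\gamma+\Lambda(B_a-w_a)\big).$$
With $\zeta=(w,x)$, we can therefore write $\Phi(\zeta)=\ell(\zeta)+B\mu(\zeta)$. Here $\ell$ is affine, and each of the polynomially many components of $\mu$ is a minimum of at most three affine functions.

We add variables to simplify the form of the map, in the manner of [1] and [12]:
$$f_0(u,\zeta)=\big(u+\mu(\zeta),\ \ell(\zeta)-Bu\big).$$
This is a 3-block map, and $f_0(u,\zeta)=0$ implies $\Phi(\zeta)=0$. Let $J$ be as in Lemma 4(b), and write $\Delta\mu=B_2\Delta\zeta$ with entries of $B_2$ bounded by a constant. Then
$$\Delta f_0=\begin{pmatrix}I&0\\-B&I\end{pmatrix}\begin{pmatrix}I&B_2\\0&J\end{pmatrix}\Delta(u,\zeta).$$
Thus $f_0$ also has the property in Lemma 4(b).

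Let $d$ be the dimension of $f_0$, and put $n=d^2$. Define $f_1(\eta,u,\zeta)=(\eta,f_0(u,\zeta))$ with $\eta\in\mathbb R^{n-d}$. For a constant $\tau$ to be chosen, put
$$W=W_0\operatorname{diag}(\tau^{n-1},\dots,\tau,1),\qquad f(z)=Wf_1(W^Tz).$$
By Lemma 5(i), each component of $Wf_1$ is a linear function plus a positive multiple of one component of $f_0$. Hence $f$ is a 3-block map. Let $\mathcal L(z)$ be the list of the $x$-part of $W^Tz$. Since $W$ is nonsingular, (a) follows from Lemmas 4(a) and 2(iii).

Under the hypothesis of (b), we have $\Delta f=WJ'W^T\Delta z$. The leading principal minors of $J'$ are at least $1/2$, and its entries are bounded by a constant independent of $\tau$. For an index set $I$ of size $r$, the Cauchy–Binet formula gives
$$\det(WJ'W^T)_{II}=\sum_{|\alpha|=|\alpha'|=r}\det W_{I\alpha}\,\det J'_{\alpha\alpha'}\,\det W_{I\alpha'}.$$
Put $\kappa=\sum_{c=1}^r(n-c)$. By Lemma 5(ii), the term with $\alpha=\alpha'=\{1,\dots,r\}$ is at least $\tau^{2\kappa}/2$. The moduli of the other terms sum to at most $C'\tau^{2\kappa-1}$, with a constant $C'$ independent of $\tau$, $I$, and the two points. Taking $\tau=4C'$ proves (b). ∎

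## 4 Applications

### 4.1 The vertical problem with a common right-hand side

For a $k$-block map $f$, the equation $f(x)=q$ is the vertical LCP of [15] with right-hand side $(c_1-q,\dots,c_k-q)$. If $f$ is injective, Theorem 1 shows that the solution map is single-valued and Lipschitzian on this affine subspace.

**Theorem 3** *For each $k\ge3$, the following problem is UEOPL-complete under promise-preserving reductions. Given a $k$-block map $f$, find either a point $x$ with $f(x)=0$ or, as a violation, two distinct points with the same image.*

**Proof.** For hardness, use the map of Theorem 2, repeating a block if $k>3$. A zero yields an answer by Theorem 2(a) and Lemma 1(b). Two points with the same image yield a collision by Theorem 2(b). The promise is preserved by Lemma 1(c).

For membership we follow the preimage of a segment. Let $\mathcal H$ be the set of hyperplanes of the form $(M_jx+c_j)_i=(M_{j'}x+c_{j'})_i$. They divide $\mathbb R^n$ into closed full-dimensional cells, which can be named by sign vectors and recognized by linear programming. On a cell $\Omega$, the map $f$ agrees with an affine map $f_\Omega$. If $f_\Omega$ is singular, we can compute a violation.

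Take $x_0=(\epsilon,\epsilon^2,\dots,\epsilon^n)$, where $1/\epsilon$ is a large constant. For any prescribed polynomial bound on the bit size of coefficients, we can ensure that no nonzero affine function within that bound vanishes at $x_0$. Thus $x_0$ is interior to a cell $\Omega_0$, and we may assume that $f_{\Omega_0}$ is nonsingular. In the same way we ensure that $q_0=f(x_0)$ avoids every proper linear subspace spanned by a set $f_\Omega(Z)$, where $Z$ is an intersection of one or two members of $\mathcal H$.

For nonsingular $f_\Omega$, consider the line $x_\Omega(\lambda)=f_\Omega^{-1}(\lambda q_0)$. By the choice of $q_0$, it lies in no member of $\mathcal H$, and for $\lambda\ne0$ the point $x_\Omega(\lambda)$ is on at most one member. Call $\lambda$ *critical* if some $x_\Omega(\lambda)$ is on a member of $\mathcal H$.

Critical values are rational, with denominators at most a constant $C''$. Choose $h\ge1$ with $2^h>(C'')^2$, and put
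$$\lambda_t=1-\frac{2t+1}{2^{h+1}}\qquad(0\le t\le T=2^h-1).$$
No $\lambda_t$ is critical, and at most one critical value lies between consecutive $\lambda_t$. None lies in $(0,\lambda_T]$ or $[\lambda_0,1)$.

Call $(t,\Omega)$ a *state* if $f_\Omega$ is nonsingular and $x_\Omega(\lambda_t)\in\Omega$. This point is then interior to $\Omega$. The pair $(0,\Omega_0)$ is a state. Two states with the same $t$ give a violation, and a state with $t=T$ gives the zero $x_\Omega(0)$.

Let $(t,\Omega)$ be a state, and let $t'=t\pm1$ lie in $\{0,\dots,T\}$. If $(t',\Omega)$ is a state, call it the neighbor at time $t'$. Otherwise the line leaves $\Omega$ between $\lambda_t$ and $\lambda_{t'}$, through a single hyperplane. Let $\Omega'$ be the cell on the other side. If $f_{\Omega'}$ is nonsingular, its line crosses this hyperplane at the same point and the same parameter. Hence exactly one of $(t,\Omega')$ and $(t',\Omega')$ is a state. If it is the latter, call it the neighbor. The neighbor relation is symmetric, and a missing neighbor gives a violation.

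Encode states as strings, with $(0,\Omega_0)$ as the zero string. Let $S$ and $P$ return the later and earlier neighbors when these exist, and fix the string otherwise. Put $V(t,\Omega)=t$, and $V=0$ on other strings. If $S(0)=0$, the problem is already solved.

An answer (U) is a state without a later neighbor, so it gives a zero or a violation. Answers (V1) do not occur. An answer (V2) is a noninitial state without an earlier neighbor, and an answer (V3) consists of two states with the same time. Each gives a violation for $f$. This also shows that the reduction preserves the promise. ∎

On this subspace, injectivity is a stronger hypothesis than the Lipschitzian property. The following variant of Example 6 in [12] shows this, and gives a negative answer to the uniqueness question in Section 3 of [15].

**Example.** Consider the 2-block map
$$f(x)=\big(x_3-|x_1|,\ x_3-|x_2|,\ x_3-|x_1+x_2|\big).$$
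If $s_1,s_2,s_3$ are the signs of $x_1,x_2,x_1+x_2$, its Jacobian determinant is $s_1s_2-s_3(s_1+s_2)$. This equals $-1$ on every cell. By Theorem 1(a), the solution map is everywhere defined and Lipschitzian on the subspace $\{(-q,-q)\}$. However, $f(-x_1,-x_2,x_3)=f(x)$.

### 4.2 The vertical problem of Cottle and Dantzig

If a piecewise affine map $f$ is a P-function, then $z\mapsto f(z^+)-z^-$ is injective. Indeed, equal images give $\Delta z_i^+\,\Delta f_i=\Delta z_i^+\,\Delta z_i^-\le0$ for all $i$, so $\Delta z^+=0$ and then $\Delta z^-=0$. By Theorem 1, the problem $x\wedge(f(x)+q)=0$ has a unique solution for every $q$, and this solution is Lipschitz continuous in $q$.

**Theorem 4** *For each $k\ge3$, the following problem is UEOPL-complete under promise-preserving reductions. Given a $k$-block map $f$, find either a point $x$ with $x\wedge f(x)=0$ or, as a violation, two distinct points with $\Delta x_i\,\Delta f_i\le0$ for all $i$.*

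**Proof.** The map $x\wedge f(x)$ has $k+1$ blocks. If $\Delta x_i\,\Delta f_i>0$, then its $i$th component differs at the two points. Thus two distinct points with the same image form a violation, and membership follows from Theorem 3.

For hardness, let $f$ be the map of Theorem 2. By Cramer's rule there is a constant $\Theta$ with $\|J^{-1}f(0)\|\le\Theta$ for every $J$ allowed in Theorem 2(b). Use the map $\hat f(x)=f(x-\Theta\mathbf 1)$. A violation for $\hat f$ yields a collision, since a P-matrix defines a P-function.

Suppose that $x\wedge\hat f(x)=0$. If the lists of $x-\Theta\mathbf 1$ and $0$ together contain a collision, we are done. Otherwise
$$\hat f(x)=f(0)+J(x-\Theta\mathbf 1)$$
with $J$ as in Theorem 2(b). So $x$ solves the LCP with matrix $J$ and vector $f(0)-\Theta J\mathbf 1$. The nonnegative vector $\Theta\mathbf 1-J^{-1}f(0)$ also solves it. By uniqueness the two are equal, and $\hat f(x)=0$. Theorem 2(a) now yields an answer. The promise is preserved by the last assertion of Theorem 2. ∎

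We add a comment on the promise versions. Section 3 uses only a test for nodes and the successor property in Lemma 1(a). An instance of Sink-of-Verifiable-Line supplies both, with no collisions, after its last label is repeated up to time $2^h-1$. Bitansky, Paneth, and Rosen [3] proved that this problem is hard, assuming subexponentially secure indistinguishability obfuscation and injective one-way functions. Under those assumptions, no polynomial-time algorithm solves either $f(x)=0$ or $x\wedge f(x)=0$ for all 3-block P-functions.

### 4.3 The horizontal problem

Let $A,B\in\mathbb R^{m\times n}$, and consider
$$Ax-By=q,\qquad x\wedge y=0.\tag{6}$$
When $m<n$, the solution map can be Lipschitzian without being single-valued [15], so the argument of Section 4.1 is unavailable. There is still an upper bound in PPAD $\cap$ PLS, which equals CLS [8].

Call $\lambda\ne0$ an *obstruction* if $\alpha=A^T\lambda$ and $\beta=B^T\lambda$ satisfy, for every $i$,
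$$\alpha_i\beta_i=0\quad\text{or}\quad\alpha_i>0>\beta_i.\tag{7}$$

**Theorem 5** *The problem of finding either a solution of (6) or an obstruction is in* PPAD $\cap$ PLS. *There is no obstruction if (6) is solvable for every $q\in\mathbb R^m$ and its solution map is Lipschitzian.*

**Proof.** Problem (6) is the equation $F(z):=Az^+-Bz^-=q$. For an obstruction, each term of
$$\lambda^TF(z)=\sum_i(\alpha_iz_i^+-\beta_iz_i^-)$$
has a local minimum at $1$, $-1$, or $0$. Hence $F$ is not open. This proves the second assertion.

For PLS, assign to each orthant the minimum of $\|F(z)-q\|_2^2$ on it. This convex quadratic program can be solved in polynomial time. Its value is a rational of polynomial size, so the values can be scaled and rounded to integers without changing their order.

Let $z$ be a minimizer and $\lambda=F(z)-q$. Suppose that $\lambda\ne0$ and that (7) fails at $i$. If $z_i\ge0$ on the orthant, optimality gives $\alpha_i\ge0$ and $\alpha_iz_i=0$. Thus $\alpha_i,\beta_i>0$ and $z_i=0$. Reversing the $i$th sign of the orthant then lowers the minimum. The case $z_i\le0$ is symmetric. Hence a locally optimal orthant gives a solution or an obstruction.

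For PPAD, consider for each $I\subseteq\{1,\dots,n\}$ the linear system
$$Ax-By=q,\qquad x_i,y_i\ge0\ \ (i\in I),\qquad y_i=0\ \ (i\notin I).$$
If it is infeasible, Farkas' lemma gives an obstruction. At the vertex of $[0,1]^n$ that represents $I$, place the solution $(x,y)$ returned by a fixed polynomial-time algorithm, or $(0,0)$ if there is none. Interpolate linearly on the triangulation of the cube determined by the order of the coordinates. This defines $(x(s),y(s))$.

The function $g(s)=x(s)\wedge y(s)$ satisfies $g_i\le0$ when $s_i=0$, and $g_i\ge0$ when $s_i=1$. Therefore every fixed point of
$$s\mapsto0\vee\big(1\wedge(s-g(s))\big)$$
has $g(s)=0$. This is a continuous self-map of the cube. Its affine piece at a given point, together with the inequalities defining that piece, has polynomial size and can be computed in polynomial time. Finding an exact fixed point of such a map is in PPAD [7, Section 5].

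If a simplex containing the fixed point has an infeasible vertex, we obtain an obstruction. Otherwise $(x(s),y(s))$ solves (6). ∎

## 5 Concluding Remarks

Theorems 3 and 4 rely on the three blocks being perturbed together. The terms $\chi_j$ must change their affine pieces along exactly the same hyperplanes as the gates that they monitor. Independent perturbations of $c_1,c_2,c_3$ destroy this coincidence, so our argument does not prove the conjecture of [9] on the P-matrix LCP.

The third block is needed only to express the terms $\chi_j$. The problems of Theorems 3 and 4 remain in UEOPL for $k=2$, but we do not know whether they are complete. We also do not know whether the problem of Theorem 5 is CLS-complete.
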